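# ON CRITERIA FOR MINIMIZING SEQUENCES OF CONVEX PROBLEMS ON UNBOUNDED SETS, AND THE NUMBER OF TERMS THAT MUST BE AVERAGED

Claude

*Autonomous unpublished manuscript*

MATHEMATICS

**Abstract.** We consider convex problems on a closed convex subset $S$ of a Banach space, with an inequality constraint satisfying Slater's condition. The functionals are maxima of smooth ones that are uniformly equicontinuous, together with their gradients, on a feasible level set containing the given sequence. For unbounded $S$, Levitin's first-order condition need not imply that the sequence is minimizing. We impose it on the arithmetic means of $k$ terms, and require also that the defect in Jensen's inequality tend to zero. The resulting condition is necessary and sufficient for all such problems on $S$ if and only if $S$ lies within a bounded distance of a subspace of dimension less than $2k$. For $S=R^d$ the least admissible $k$ is therefore $\lfloor d/2\rfloor+1$. We also give a second criterion, valid for every closed convex $S$.

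---

We study the minimization of a functional $f_0$ on a nonempty set $Q=\{u\in S: f(u)\le 0\}$, where $S$ is a closed convex subset of a real Banach space $E$ and $\mu=\inf_Q f_0$ is finite. A sequence $v^n\in Q$ is *minimizing* if $f_0(v^n)\to\mu$. The question is how to recognize such a sequence from values and first derivatives when $\mu$ is unknown. Levitin [1, Theorem 4] gave a condition of asymptotic stationarity for this purpose. For unbounded sequences it is not sufficient, even for convex problems in the plane. We obtain a necessary and sufficient condition by testing means of several terms of the sequence (Theorem 1), and we find the exact number of terms required for each $S$ (Theorem 2). Theorem 3 also covers the sets for which no finite number is enough.

**1°.** As in [1], let

$$f_0(u)=J_0(u)+\max_{c\in A_0}\langle c,P_0(u)\rangle,\qquad f(u)=J(u)+\max_{c\in A}\langle c,P(u)\rangle .$$

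Here the functionals $J_0,J$ and the operators $P_0,P$ (with values in Banach spaces) are Fréchet differentiable, and $A_0,A$ are nonempty bounded weak\* closed sets in the corresponding dual spaces. We call the functionals $J_0+\langle c,P_0\rangle$, $c\in A_0$, the *pieces* of $f_0$, and define the pieces of $f$ in the same way.

We assume throughout that, for some finite $\lambda>\mu$, the maps $J_0,J,P_0,P$ and their derivatives are uniformly continuous on $Q_\lambda=\{u\in Q:f_0(u)\le\lambda\}$. Thus there are nondecreasing functions $\sigma,\omega$ with values in $[0,\infty]$, tending to $0$ at $0$, such that

$$|\psi(u)-\psi(z)|\le\sigma(\|u-z\|),\qquad \|\psi'(u)-\psi'(z)\|\le\omega(\|u-z\|)$$

for all pieces $\psi$ and all $u,z\in Q_\lambda$. If the segment $[z,u]$ lies in $Q_\lambda$, then

$$|\psi(u)-\psi(z)-\langle\psi'(z),u-z\rangle|\le\|u-z\|\,\omega(\|u-z\|).\tag{1}$$

We consider only sequences in $Q_\lambda$. Every minimizing sequence lies there from some index on.

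The problem is called *regular convex* if $f_0,f$ are convex and $f<0$ at some point of $S$. In that case, for every $b\in(\mu,\lambda]$ there are $w\in Q_\lambda$ and $\kappa>0$ with

$$f_0(w)\le b-\kappa,\qquad f(w)\le-\kappa .\tag{2}$$

To find $w$, take a point of $Q$ where $f_0<b$ and move it slightly toward a point of $S$ where $f<0$.

Let $v\in Q$ and $\delta>0$. A piece $\psi$ of $f_0$ is *$\delta$-active* at $v$ if $\psi(v)\ge f_0(v)-\delta$. A piece $\psi$ of $f$ is $\delta$-active if $f(v)\ge-\delta$ and $\psi(v)\ge f(v)-\delta$. Levitin's functional is

$$\gamma(v,\delta)=\inf_{u\in S,\ \|u-v\|\le1}\ \ \sup_{\psi\ \delta\text{-active at }v}\langle\psi'(v),u-v\rangle .$$

It is nonpositive and nondecreasing in $\delta$. Hence his condition $\lim_{\delta\to0}\lim_{n\to\infty}\gamma(v^n,\delta)=0$ means that

$$\gamma(v^n,\delta)\to0\quad\text{for every }\delta>0.\tag{3}$$

This condition is unchanged if the unit ball is replaced by a ball of another fixed radius or, for bounded $S$, is omitted.

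**Lemma 1.** a) *For all $\varepsilon,\delta>0$ there is $\theta>0$ such that $z\in Q_\lambda$ and $\gamma(z,\delta)<-\varepsilon$ imply $f_0(z)\ge\mu+\theta$.*

b) *Let $f_0,f$ be convex. For all $\eta>0$ and $C\ge1$ there is $\delta>0$ with the following property. If $z\in Q_\lambda$, $u\in S$, $\|u-z\|\le C$, $f_0(u)\le f_0(z)-\eta$ and $f(u)\le-\eta$, then $\gamma(z,\delta)\le-\eta/(2C)$.*

**Proof.** a) Choose $h$ with $\|h\|\le1$, $z+h\in S$ and $\langle\psi'(z),h\rangle<-\varepsilon$ for all $\delta$-active $\psi$. Fix $t_0\in(0,1]$ with $\omega(t_0)\le\varepsilon/2$, $\sigma(t_0)\le\delta/2$ and $t_0\varepsilon\le\delta$.

Suppose that $t\le t_0$ and $[z,z+th]\subset Q_\lambda$. In passing from $z$ to $z+th$, the active pieces decrease by at least $t\varepsilon/2$, by (1). The other pieces increase by at most $\delta/2$, and their values at $z$ are below $f_0(z)-\delta$ (for $f_0$) or $-\delta$ (for $f$). Therefore

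$$f_0(z+th)\le f_0(z)-t\varepsilon/2,\qquad f(z+th)\le-t\varepsilon/2.\tag{4}$$

For small $t>0$, (4) holds without any assumption on the segment, because the pieces are differentiable at $z$ uniformly in $c$ and their gradients at $z$ are bounded. So the largest $\tau\in[0,t_0]$ with $[z,z+\tau h]\subset Q_\lambda$ is positive. By (4) at $t=\tau$ and the continuity of $f_0,f$, we have $\tau=t_0$. Take $\theta=t_0\varepsilon/2$.

b) Fix $t\in(0,1]$ with $C\omega(tC)\le\eta/4$, and put $\delta=t\eta/8$, $h=u-z$. By convexity, $[z,u]\subset Q_\lambda$, $f_0(z+th)\le f_0(z)-t\eta$ and $f(z+th)\le-t\eta$. Every $\delta$-active piece thus satisfies $\psi(z+th)-\psi(z)\le-t\eta+2\delta$. By (1), $\langle\psi'(z),h\rangle\le-\eta/2$. It remains to use the point $z+h/C$ in the definition of $\gamma$. ∎

By part a), condition (3) is necessary for a minimizing sequence, with or without convexity. It need not be sufficient. Let $E=S=R^2$, $f\equiv-1$ and

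$$f_0(x,y)=\max_{0\le t\le1}(2tx-t^2y),\qquad v^n=(n,n^2).\tag{5}$$

Then $\mu=0$ and $f_0(v^n)=1$, although the active gradient $(2/n,-1/n^2)$ tends to zero. This is a form of Rockafellar's well-known example $x^2/y$.

**Remark.** For unbounded $S$, the conditions imposed in [1] on the local sets $S(v)$ cannot all hold if read literally. We have followed the example given there, the intersection of $S$ with a ball. With this reading, (5) shows that the sufficiency assertion of [1, Theorem 4] needs correction.

Also, uniform continuity of $J$ is not listed in [1], but the necessity assertion requires it. To see this, take $S=\{y\ge1\}\subset R^2$, $f_0=x+2/y$ on $S$, $f=-1-xy$ and $v^n=(0,n)$. For bounded convex $Q_\lambda$ it follows from the uniform continuity of $J'$.

**2°.** For $V\subset E$, let $d(V)$ be the least dimension of a linear subspace $L$ with $\sup_{v\in V}\operatorname{dist}(v,L)<\infty$. Put $d(V)=\infty$ if no finite-dimensional subspace has this property. Thus $d(V)=0$ means that $V$ is bounded, and always $d(V)\le\dim E$.

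Fix $k\ge1$. For a tuple $I=(n_1,\dots,n_k)$ of indices, not necessarily distinct, put

$$\nu(I)=\min_i n_i,\qquad z^I=\frac1k\sum_{i=1}^k v^{n_i},\qquad \Delta^I=\frac1k\sum_{i=1}^k f_0(v^{n_i})-f_0(z^I).$$

Consider the condition

$$\Delta^I\to0\quad\text{and}\quad\gamma(z^I,\delta)\to0\quad\text{as }\nu(I)\to\infty,\quad\text{for every }\delta>0.\tag{$C_k$}$$

For $k=1$ this is exactly (3).

**Theorem 1.** *Let the problem be regular convex, and let $v^n\in Q_\lambda$. For every $k$, condition $(C_k)$ is necessary for $v^n$ to be minimizing. It is also sufficient if $d(\{v^n\})<2k$, and in particular if $d(S)<2k$.*

**Remark 1.** For bounded $S$ and $k=1$ we recover the criterion of [1]. For $E=R^d$ one may always take $k=\lfloor d/2\rfloor+1$, so midpoints suffice in dimensions two and three. The requirement $\Delta^I\to0$ cannot be omitted, since in (5) an active gradient at $z^I$ tends to zero for every $k$.

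**Remark 2.** The closest earlier results pass from stationary to minimizing sequences by restricting the functional. Auslender and Crouzeix [2] introduced and characterized the convex functions for which every stationary sequence is minimizing; see also [3]. Chou, Ng and Pang [4] and Huang, Ng and Penot [5] treated constrained and nonsmooth problems, with conditions of error-bound type. Dudík, Schapire and Telgarsky [6] use continuity of an extension of $f_0$ to a compactification of $R^d$. Theorem 1 makes no assumption of these kinds. It applies, for example, to (5), where stationary sequences need not be minimizing.

The proof rests on two lemmas. We say that a sequence $x^n$ has *rank* $p\ge0$ if

$$x^n=q^n+\sum_{j=1}^p s_j(n)e_j,\qquad s_j(n)>0,\qquad \frac{s_j(n)}{s_{j-1}(n)}\to\infty\quad(1\le j\le p),\tag{6}$$

where $q^n$ is bounded, the $e_j$ are linearly independent, and $s_0\equiv1$. The first lemma is known; it is the decomposition into dominant directions used in [6].

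**Lemma 2.** *If $d(\{x^n\})\le d<\infty$, then some subsequence has rank at most $d$.*

**Proof.** After subtracting a bounded sequence, we may suppose that $x^n$ lies in Euclidean $R^d$. We use induction on $d$. A bounded sequence has rank $0$. Otherwise pass to a subsequence with $|x^n|\to\infty$ and $x^n/|x^n|\to e$, and put $s(n)=(x^n,e)$. Then $s(n)\to+\infty$, and $x^n-s(n)e$ lies in $e^\perp$ and is $o(s(n))$. By induction, a subsequence of these remainders has the form (6). Its coefficients are $o(s(n))$, so we may append $s(n)e$ as the last term. ∎

**Lemma 3.** *Let $x^n$ have rank $p$. There is a constant $C_0$ such that, for every $N$, one can find indices $N\le n_0<\dots<n_p$ and numbers $\alpha_i$ with*

$$\sum_{i=0}^p\alpha_i=1,\qquad 0<(-1)^i\alpha_i\le2,\qquad \Big\|\sum_{i=0}^p\alpha_ix^{n_i}\Big\|\le C_0 .$$

**Proof.** The case $p=0$ is clear. For $p\ge1$, start with $n_0=N$ and $\alpha_0=1$, and write $b_j=\sum_{i<j}\alpha_is_j(n_i)$. Then $b_1>0$.

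Suppose that $n_i,\alpha_i$ have been chosen for $i<j$, and that $(-1)^{j-1}b_j>0$. Put $\alpha_j=-b_j/s_j(n_j)$, where $n_j>n_{j-1}$ is still to be chosen. By (6), as $n_j\to\infty$ we have $\alpha_js_l(n_j)\to0$ for $0\le l<j$. If $j<p$, we also have $(-1)^j\alpha_js_{j+1}(n_j)\to+\infty$. We can therefore choose $n_j$ so that

$$|\alpha_j|s_l(n_j)\le\frac1{2p}\quad(0\le l<j),\qquad\text{and}\qquad(-1)^jb_{j+1}>0\quad\text{if }j<p.$$

After $p$ steps the signs of the $\alpha_i$ alternate, and $\sum_{i\ge1}|\alpha_i|\le1/2$. Moreover, for $1\le j\le p$,

$$\Big|\sum_{i=0}^p\alpha_is_j(n_i)\Big|=\Big|\sum_{i>j}\alpha_is_j(n_i)\Big|\le\frac12 .$$

Hence $\|\sum\alpha_ix^{n_i}\|\le\frac32\sup\|q^n\|+\frac12\sum\|e_j\|$. Finally, divide all the $\alpha_i$ by their sum, which lies in $[1/2,3/2]$. ∎

**Proof of Theorem 1.** Let $v^n$ be minimizing. By convexity, $z^I\in Q_\lambda$ and

$$\mu\le f_0(z^I)\le\frac1k\sum_i f_0(v^{n_i})\to\mu\qquad\text{as }\nu(I)\to\infty.$$

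So $\Delta^I\to0$, and $\gamma(z^I,\delta)\to0$ by Lemma 1a).

Conversely, suppose that $(C_k)$ holds and $d(\{v^n\})<2k$, but $v^n$ is not minimizing. Condition $(C_k)$ passes to subsequences. By Lemma 2 we may thus assume that $f_0(v^n)\to b\in(\mu,\lambda]$ and that $v^n$ has rank $p\le2k-1$. Take $w$ and $\kappa$ from (2).

For each $N$, let $x=\sum\alpha_iv^{n_i}$ be the combination given by Lemma 3. It has $\lfloor p/2\rfloor+1\le k$ positive coefficients. Form a $k$-tuple $I$ from all the corresponding indices, with repetitions if necessary, and put

$$u=z^I+\frac1{2k}(w-x).$$

This is a convex combination of $w$ and of terms $v^n$ with $n\ge N$. Indeed, the weights sum to $1$, and $w$ has weight $1/(2k)$. A term with $\alpha_i<0$ has weight $-\alpha_i/(2k)>0$. A term with $\alpha_i>0$ has weight at least $1/k-\alpha_i/(2k)\ge0$. Consequently $u\in S$ and, as $N\to\infty$,

$$f(u)\le-\frac{\kappa}{2k},\qquad f_0(u)\le b-\frac{\kappa}{2k}+o(1).$$

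On the other hand, $f_0(z^I)\to b$ because $\Delta^I\to0$. Also $\|u-z^I\|\le C:=1+\|w\|+C_0$. Lemma 1b), with $\eta=\kappa/(4k)$, now gives a fixed $\delta>0$ such that $\gamma(z^I,\delta)\le-\eta/(2C)$ for all large $N$. This contradicts $(C_k)$. ∎

For smooth problems without constraints, gradients are needed only at the terms of the sequence.

**Corollary.** *Let $f_0$ be convex and bounded below on Euclidean $R^d$, with Lipschitz gradient, and let $k=\lfloor d/2\rfloor+1$. A sequence with bounded values $f_0(v^n)$ is minimizing if and only if $f_0'(v^n)\to0$ and $\Delta^I\to0$ as $\nu(I)\to\infty$.*

**Proof.** Take $f\equiv-1$, and let $\Lambda$ be a Lipschitz constant of $f_0'$. Since $|f_0'|^2\le2\Lambda(f_0-\mu)$, the assumptions of 1° hold for every finite $\lambda>\mu$. For $\delta<1$ we have $\gamma(z,\delta)=-|f_0'(z)|$, so necessity follows from Theorem 1. Since $z^I+h$ is the mean of the points $v^{n_i}+h$,

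$$\langle f_0'(z^I),h\rangle\le f_0(z^I+h)-f_0(z^I)\le\Delta^I+|h|\max_i|f_0'(v^{n_i})|+\tfrac12\Lambda|h|^2 .$$

Maximizing over $|h|=\rho$, we see that the stated conditions give $\limsup|f_0'(z^I)|\le\Lambda\rho/2$ for every $\rho>0$. Hence they imply $(C_k)$. ∎

**3°.** The inequality $d(S)<2k$ cannot be weakened for any set $S$ in any Banach space.

**Theorem 2.** *Let $S$ be closed and convex, with $d(S)\ge2k$, and let $f\equiv-1$. There exist a functional $f_0$, the maximum of a compact family of continuous affine functionals, and a sequence $v^n\in S$ such that:*

a) *$(C_k)$ holds, but $f_0(v^n)\to1$ and $\min_S f_0=0$;*

b) *for every $r>0$, the functionals $f_0$ and $\max\{f_0,1\}$ coincide on the ball $\|u-z^I\|\le r$ whenever $\nu(I)$ is large enough.*

*Consequently, $(C_k)$ characterizes the minimizing sequences in $Q_\lambda$ for all regular convex problems on a closed convex set $S$ if and only if $d(S)<2k$.*

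**Remark 1.** The same sequence is minimizing for $\max\{f_0,1\}$. Thus, when $d(S)\ge2k$, no criterion can be based only on the restrictions of the objective and the constraint to balls of fixed radius about the means of $k$ terms. In particular, higher derivatives at these points do not help.

**Remark 2.** The threshold has a classical counterpart in convex geometry: any $k$ vertices of a cyclic polytope in $R^{2k}$ span a face (Gale [7]). This fact suggested the construction below. Similarly, the signs in Lemma 3 follow the alternating pattern of Radon partitions on the moment curve. Subsequences whose coordinates grow at widely separated rates are used for such partitions by Pór [8].

**Proof of Theorem 2.** Translate $S$ so that $0\in S$, and put $p=2k$.

*Step 1. There is a continuous linear map $T:E\to R^p$ such that no nonzero linear functional is bounded on $T(S)$.*

Let $Y=\{g\in E':\sup_S|g|<\infty\}$. It suffices to find $p$ functionals that are linearly independent modulo $Y$. Suppose instead that $Y$ has codimension $m<p$, and let $Z$ be an algebraic complement. The space $Y$ is complete in the norm $\|g\|+\sup_S|g|$. The open mapping theorem, applied to the addition map $Y\times Z\to E'$, gives a constant $C$ with $\sup_S|g|\le C\|g\|$ on $Y$.

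The intersection of $Y$ with the unit ball is therefore $\{g:\|g\|\le1,\ \sup_S|g|\le C\}$, which is weak\* closed. By the Krein–Šmulian theorem, $Y$ is weak\* closed. So $Y=L^\perp$ for a subspace $L\subset E$ of dimension $m$. For $u\in S$ we obtain

$$\operatorname{dist}(u,L)=\sup\{g(u):g\in Y,\ \|g\|\le1\}\le C,$$

contrary to $d(S)\ge p$.

*Step 2. The convex set $K=T(S)$ contains a sequence of rank $p$.*

Take a sequence $x^n\in K$ of the largest possible rank $m$, and let $L$ be the span of its vectors $e_j$. Suppose that $m<p$. Choose $0\ne g_*\in L^\perp$ and $y^i\in K$ with $|g_*(y^i)|\to\infty$. Choose increasing indices $n(i)$ so that $|y^i|=o(s_1(n(i)))$; if $m=0$, take $n(i)=i$. Put $\tilde x^i=(x^{n(i)}+y^i)/2\in K$.

Then $|g_*(\tilde x^i)|\to\infty$. If $g\notin L^\perp$, then (6) gives $|g(x^n)|\ge c\,s_1(n)$ for large $n$, with some $c>0$. So $|g(\tilde x^i)|\to\infty$ as well. By Lemma 2, a subsequence of $\tilde x^i$ has the form (6), with vectors spanning a subspace $\tilde L$. Every element of $\tilde L^\perp$ is bounded on this subsequence. Hence $\tilde L^\perp\subset L^\perp$ and $g_*\notin\tilde L^\perp$. This gives $\dim\tilde L>m$, a contradiction.

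Now use the vectors $e_1,\dots,e_p$ of a sequence of rank $p$ as a basis of $R^p$, and absorb $q^n$ into the coefficients. We obtain $v^n\in S$ and $g_1,\dots,g_p\in E'$ such that the numbers $s_j(n)=g_j(v^n)$ satisfy $s_j(n)/s_{j-1}(n)\to+\infty$. Selecting terms one after another and renumbering, we arrange that for $n\ge1$ and $1\le j\le p$,

$$\frac{s_j(n)}{s_{j-1}(n)}\ge\frac p{\beta_{n-1}},\qquad\text{where}\quad\beta_0=1,\quad\beta_n=\frac1{(n+1)s_p(n)}.\tag{7}$$

Then $1\le s_1(n)\le\dots\le s_p(n)\le s_1(n+1)$. The numbers $\beta_n$ decrease, and $\beta_{n-1}\le1/n$.

*Step 3. Put $G=\sum\|g_j\|$. For every set $M=\{n_1<\dots<n_m\}$ with $1\le m\le k$, there is $h_M\in\operatorname{span}(g_1,\dots,g_p)$ such that*

$$\|h_M\|\le\frac G{n_1},\qquad |h_M(v^n)-1-n^{-1/2}|\le\frac pn\quad(n\in M),\qquad h_M(v^n)\le\frac pn\quad(n\notin M).\tag{8}$$

Put $h_0=0$. For $i=1,\dots,m$, put $h_i=h_{i-1}+D_i$, where

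$$D_i=a_ig_{2i-1}-\beta_{n_i}g_{2i},\qquad a_i=\frac{1+n_i^{-1/2}-h_{i-1}(v^{n_i})}{s_{2i-1}(n_i)} .$$

We show by induction that $|a_i|\le\beta_{n_i-1}$. The functional $h_{i-1}$ is a combination of $g_1,\dots,g_{2i-2}$ with coefficients of modulus at most $1$. So the numerator of $a_i$ has modulus at most $2+(2i-2)s_{2i-2}(n_i)\le p\,s_{2i-2}(n_i)$, and (7) gives the assertion. In particular, all coefficients of $h_M:=h_m$ have modulus at most $1/n_1$. This proves the first inequality in (8).

We next estimate the values at the terms of the sequence.

- If $n<n_i$, then $|D_i(v^n)|\le2\beta_{n_i-1}s_p(n_i-1)=2/n_i\le2/n$.
- If $n>n_i$, then $D_i(v^n)\le s_{2i-1}(n)-\beta_{n-1}s_{2i}(n)\le0$, by (7).
- If $n=n_i$, then $|h_i(v^n)-1-n^{-1/2}|=\beta_ns_{2i}(n)\le1/n$.

For $n=n_i$, write $h_M=h_i+\sum_{l>i}D_l$ and use the first and third estimates. For $n\notin M$, write $h_M=\sum_lD_l$ and use the first two. This proves (8).

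*Step 4. The functional.*

Let $A_0$ be the closure of the set consisting of $0$ and all the $h_M$. It is bounded and finite-dimensional, hence compact. Put $f_0(u)=\max_{c\in A_0}\langle c,u\rangle$. Then $\min_Sf_0=f_0(0)=0$, and (8) gives $f_0(v^n)\le1+n^{-1/2}+p/n$. The problem is regular convex, and $v^n\in Q_\lambda$ for $\lambda=p+2$.

Let $I$ be a $k$-tuple, $M$ the set of its entries, and $\nu=\nu(I)$. By (8) and convexity,

$$1+\frac{\nu^{-1/2}}k-\frac p\nu\le h_M(z^I)\le f_0(z^I)\le1+\nu^{-1/2}+\frac p\nu .\tag{9}$$

Thus $f_0(z^I)\to1$. In particular $f_0(v^n)\to1$ and $\Delta^I\to0$. For fixed $\delta$ and large $\nu$, the piece $h_M$ is $\delta$-active at $z^I$, so $0\ge\gamma(z^I,\delta)\ge-G/\nu$. This proves a).

If $\|u-z^I\|\le r$, then $f_0(u)\ge h_M(u)\ge1+\nu^{-1/2}/k-(p+Gr)/\nu$, which exceeds $1$ for large $\nu$. This proves b). The last assertion follows from a) and Theorem 1. ∎

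The value of $k$ in the Corollary is also the least possible. Let $E=S=R^d$ with $d\ge2k$, and replace the functional just constructed by its Moreau envelope

$$F(u)=\min_y\{f_0(y)+\tfrac12|u-y|^2\}.$$

This function is convex, its gradient is $1$-Lipschitz, and $\min F=0$. Moreover $h_M-\frac12|h_M|^2\le F\le f_0$. By (9), $F(z^I)\to1$, so $\Delta^I\to0$ for $F$. At $v^n$ the function $F-h_{\{n\}}$ is within $o(1)$ of its infimum. Hence $F'(v^n)-h_{\{n\}}\to0$, and so $F'(v^n)\to0$.

**4°.** If $d(S)=\infty$, none of the conditions $(C_k)$ is sufficient for all regular convex problems on $S$. A criterion can still be obtained by averaging $v^n$ with one fixed point, taken with a small weight.

Fix any $a\in Q_\lambda$, for example $a=v^1$, and put $v_\delta=(1-\delta)v+\delta a$ for $0<\delta\le1$. Let $\ell_0(z,u)$ and $\ell(z,u)$ be the maxima of $\psi(z)+\langle\psi'(z),u-z\rangle$ over the pieces of $f_0$ and of $f$, respectively. For $R>0$ define

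$$\Gamma(v,\delta,R)=\frac1\delta\ \inf_{u\in S,\ \|u-v_\delta\|\le\delta R}\max\{\ell_0(v_\delta,u)-f_0(v),\ \ell(v_\delta,u)\}.$$

Choose $R(\delta)$ so that $R(\delta)\to\infty$ and $R(\delta)\,\omega(\delta R(\delta))\to0$ as $\delta\to0$. This is possible because $R\,\omega(\delta R)\to0$ for each fixed $R$. For Lipschitz derivatives one may take $R(\delta)=\delta^{-1/3}$.

**Theorem 3.** *Let the problem be regular convex, with $S$ an arbitrary closed convex set. For $v,w\in Q_\lambda$ with $\|w-a\|\le R$,*

$$-\frac{f_0(v)-\mu}\delta-R\,\omega(\delta R)\ \le\ \Gamma(v,\delta,R)\ \le\ \max\{f_0(w)-f_0(v),\ f(w)\}+R\,\omega(\delta R).\tag{10}$$

*A sequence $v^n\in Q_\lambda$ is minimizing if and only if*

$$\liminf_{\delta\to0}\ \liminf_{n\to\infty}\ \Gamma(v^n,\delta,R(\delta))\ge0.\tag{11}$$

**Remark.** The auxiliary problem defining $\Gamma$ is of the kind used in Pshenichnyi's linearization method [9]. Comparison with the points $v+\delta(w-v)$ is Minty's device [10]. Linearizing at $v_\delta$ instead of $v$ makes the error in (10) independent of $\|v\|$.

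**Proof.** We may assume that $\omega(\delta R)<\infty$. Write $z=v_\delta\in Q_\lambda$ and $\varepsilon=\delta R\,\omega(\delta R)$.

The point $u=(1-\delta)v+\delta w$ lies in $Q_\lambda$, and $\|u-z\|=\delta\|w-a\|\le\delta R$. By (1) and convexity,

$$\ell_0(z,u)-f_0(v)\le\delta\,(f_0(w)-f_0(v))+\varepsilon,\qquad\ell(z,u)\le\delta f(w)+\varepsilon .$$

This gives the upper bound in (10).

For the lower bound it suffices to show that no $u\in S$ with $\|u-z\|\le\delta R$ satisfies both $\ell_0(z,u)+\varepsilon<\mu$ and $\ell(z,u)+\varepsilon<0$. Suppose that $u$ does, and put $u_t=z+t(u-z)$. Since $\ell_0$ and $\ell$ are convex in the second argument,

$$\ell_0(z,u_t)-\lambda\le t(\ell_0(z,u)-\lambda),\qquad\ell(z,u_t)\le t\,\ell(z,u)\qquad(0\le t\le1).$$

By differentiability at $z$, it follows that $u_t\in Q_\lambda$ for small $t$. Let $\tau\in(0,1]$ be the largest number with $[z,u_\tau]\subset Q_\lambda$. By (1),

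$$f_0(u_\tau)-\lambda\le\tau(\ell_0(z,u)+\varepsilon-\lambda)<0,\qquad f(u_\tau)\le\tau(\ell(z,u)+\varepsilon)<0 .$$

Continuity forces $\tau=1$. Then $u\in Q$ and $f_0(u)<\mu$, which is impossible.

If $v^n$ is minimizing, the lower bound gives (11). If it is not, some subsequence has $f_0(v^n)\to b\in(\mu,\lambda]$. Take $w,\kappa$ from (2). For small $\delta$ we have $\|w-a\|\le R(\delta)$, so the upper bound shows that the left side of (11) is at most $-\kappa$. ∎

Finally, recent work on unbounded minimizing sequences has taken other directions. Cuong, Kruger and Thao [11, 12] derive necessary conditions from a sequential extremal principle. Bao and Nam [13] obtain multiplier rules at infinity and attainment criteria for convex programs in $R^d$.

## CITED LITERATURE

[1] E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968).

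[2] A. Auslender, J.-P. Crouzeix, Well behaved asymptotical convex functions, *Ann. Inst. H. Poincaré, Anal. Non Linéaire*, **6** (1989).

[3] A. Auslender, R. Cominetti, J.-P. Crouzeix, Convex functions with unbounded level sets and applications to duality theory, *SIAM J. Optim.*, **3** (1993).

[4] C.-C. Chou, K.-F. Ng, J.-S. Pang, Minimizing and stationary sequences of constrained optimization problems, *SIAM J. Control Optim.*, **36** (1998).

[5] L. R. Huang, K. F. Ng, J.-P. Penot, On minimizing and critical sequences in nonsmooth optimization, *SIAM J. Optim.*, **10** (2000).

[6] M. Dudík, R. E. Schapire, M. Telgarsky, *Astral Space: Convex Analysis at Infinity*, arXiv:2205.03260.

[7] D. Gale, Neighborly and cyclic polytopes, *Proc. Sympos. Pure Math.*, **7** (1963).

[8] A. Pór, Universality of vector sequences and universality of Tverberg partitions, arXiv:1805.07197.

[9] B. N. Pshenichnyi, *The Linearization Method for Constrained Optimization*, Springer (1994).

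[10] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962).

[11] N. D. Cuong, A. Y. Kruger, Sequential extremal principle and necessary conditions for minimizing sequences, arXiv:2502.19884.

[12] N. D. Cuong, A. Y. Kruger, N. H. Thao, Sequential extremal principle: refinements and applications, arXiv:2609.11232.

[13] N. X. D. Bao, N. M. Nam, Convex generalized differentiation at infinity, arXiv:2606.11538.
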